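# Hierarchical Community Decomposition of Networks That Exclude a Minor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical clusterings are usually drawn as dendrograms, in which communities merge two at a time. In the $(\lambda,\delta)$-hierarchical community decomposition (HCD) of Kennedy, Morgenstern, Wilfong and Zhang, such a merge passes the $\delta$ test automatically. We ask which networks can be built this way while every community stays well connected. When the smaller side of a cut is measured by its boundary, the answer is exactly the classes that exclude a minor. Every connected weighted $K_h$-minor-free graph has a dendrogram whose connectivity parameter depends only on $h$, and a $K_h$ minor forces a parameter of at least $h-1$ under some weighting.

When the smaller side is measured by its number of nodes, as in the original definition, there is a sharp threshold at $\delta=2$. For fixed $h$ and $\delta>2$, every connected weighted $n$-node $K_h$-minor-free graph has an HCD with $\lambda=O(\log n\log\log n)$, and some weighted trees need $\lambda=\Omega(\log n)$. For fixed $\delta<2$, some weighted trees need $\lambda=\Omega(n)$. Our upper bounds are existence results.

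## 1. INTRODUCTION

A decomposition tree describes a network as nested communities, from the whole node set down to single nodes. Kennedy, Morgenstern, Wilfong and Zhang [10] proposed two tests for such a tree, both drawn from Räcke's work on oblivious routing [12]. The parameter $\lambda$ limits how weakly a piece of a community may be tied to the rest of it. The parameter $\delta$ limits how strongly a group of siblings may be tied together without forming a community of their own.

They observe that a binary tree always passes the second test, but offer only a trivial bound on its $\lambda$. In general little more can be said. A binary tree must merge two single nodes somewhere, and in a complete graph two nodes make a very poor community. This obstruction uses density, which suggests a question: *which networks can be assembled from good communities by the simplest merges?*

We show that it is dense minors that matter. If a network excludes a minor, as planar networks do, then under any edge weights it can be assembled by pairwise merges so that every community is well linked to its boundary. The loss is a constant, however many levels the hierarchy has.

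The test in [10] is harder to pass, because it compares the two sides of a cut by their numbers of nodes. Here pairwise merges fail even on trees. We show that one more operation suffices, namely attaching several mutually non-adjacent communities to a central one. This operation is the source of the threshold $\delta=2$.

### 1.1 Contribution and Organization

All networks are connected and have positive edge weights.

- Section 2.1 gives the definitions and the three theorems, and reduces the upper bounds to one lemma.
- Section 2.2 shows that any proper node subset of a $K_h$-minor-free graph can be split into well-connected parts while at most doubling its boundary.
- Section 2.3 builds a dendrogram of any $K_h$-minor-free graph with connectivity parameter $2^{O(h^2)}$, where sides are compared by boundary.
- Section 2.4 builds an $(O(\log n\log\log n),\delta)$-HCD of any $K_h$-minor-free graph, for fixed $h$ and $\delta>2$.
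- Section 3 gives the lower bounds, for graphs with a clique minor and for weighted trees.

### 1.2 Related Work

**Hierarchical decompositions.** Räcke's method [12] gives an $(O(\log n),O(\log n))$-HCD of every graph. Polynomial-time versions of his hierarchy appear in [1, 8]. Well-linked and boundary-linked decompositions with logarithmic or polylogarithmic losses appear in [4, 6]. Hajiaghayi [7] recently showed that one binary tree can approximate all cuts within the optimal factor $O(\log n)$. That guarantee concerns the tree as a whole and does not make individual clusters well connected.

Theorem 5 of [10] asserts that every graph has a $(\lambda,\delta)$-HCD when $\lambda\ge4\log n$ and $\delta\ge(1-2\log n/\lambda)^{-1}$. This statement is incorrect: its case $\lambda=8\log n$, $\delta=4/3$ contradicts Theorem 5(a) below. The gap is in the proof of Lemma 7 of [10]. There, a bound on the capacity from a set to the rest of its parent is used as a bound on its capacity to the rest of the graph. The two can differ by a factor close to $\lambda$, and restoring that factor gives Räcke's $\delta=O(\log n)$. We know of no earlier valid bound with constant $\delta$ and polylogarithmic $\lambda$ for planar graphs.

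**Minor-free networks.** Chang [2] gives expander decompositions of unweighted minor-free graphs of maximum degree $\Delta$. They cut an $\epsilon$ fraction of the edges and have conductance $\Omega(\epsilon/(\log\frac1\epsilon+\log\Delta))$. These are single partitions, whereas we need a nested family whose guarantee does not decay with depth.

We borrow several ideas. Extracting a minor from nested rounds of cutting follows Klein, Plotkin and Rao [11], who cut by distance where we cut by capacity. Lemma 10 adapts expander trimming [13]. Lemma 12 is a weighted relative of Chang and Su's result that a minor-free expander has a node of large degree [3]. Star contractions are used for clustering in [5].

## 2. DECOMPOSITIONS OF MINOR-FREE NETWORKS

### 2.1 Definitions and Main Theorems

Let $G=(V,E)$ be connected, with positive edge weights and $n\ge4$ nodes. Logarithms are to base 2. For disjoint sets $A,B$, let $\mathbf{cap}(A,B)$ be the total weight of the edges between them. For $U\subseteq S\subseteq V$ put
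$$\mathrm{cut}_S(U)=\mathbf{cap}(U,S\setminus U),\qquad \mathrm{out}_S(U)=\mathbf{cap}(U,V\setminus S).$$
Their sum is the *boundary* $\partial U=\mathbf{cap}(U,V\setminus U)$. The *volume* of a family of disjoint sets is the sum of their boundaries. If $R$ is a union of members of a given family, $\mathrm{vol}(R)$ is the volume of those members.

A *decomposition tree* is a rooted tree of nonempty subsets of $V$, called communities. The root is $V$, the leaves are singletons, and every other community is partitioned by its two or more children. A binary decomposition tree is a *dendrogram*.

**DEFINITION 1 ([10]).** *A set $S$ is $\lambda$-detachable if some nonempty $U\subset S$ with $|U|\le|S|/2$ has $\partial U\ge\lambda\,\mathrm{cut}_S(U)$. A partition $P_1,\dots,P_k$ of $S$ is $\delta$-linkable if some $R=\bigcup_{i\in I}P_i$ with $|R|\le|S|/2$ has*
$$\sum_{i,j\in I,\ i\ne j}\mathbf{cap}(P_i,P_j)>\delta\,\mathrm{cut}_S(R).\tag{1}$$
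*A $(\lambda,\delta)$-HCD is a decomposition tree in which no community is $\lambda$-detachable and no partition into children is $\delta$-linkable.*

As in the proofs of [10], the sum in (1) runs over ordered pairs. The next definition is the familiar well-linkedness condition. It applies the $\lambda$ test to the side with the smaller boundary.

**DEFINITION 2.** *A set $S$ is $\alpha$-cohesive if $\min\{\partial U,\partial(S\setminus U)\}\le\alpha\,\mathrm{cut}_S(U)$ for all $U\subseteq S$.*

**THEOREM 3.** *If $G$ has no $K_h$ minor, then it has a dendrogram in which every community is $\alpha$-cohesive, where $\alpha=2^{O(h^2)}$. Conversely, a connected graph with a $K_h$ minor has positive edge weights under which no dendrogram achieves $\alpha<h-1$.*

**THEOREM 4.** *If $G$ has no $K_h$ minor and $\delta>2$, then $G$ has a $(\lambda,\delta)$-HCD with*
$$\lambda=2^{O(h^2)}\,\log n\left(1+\frac{\log\log n}{\log(\delta/2)}\right).$$

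**THEOREM 5.** *Each of the following holds for infinitely many $n$.*

*(a) There is a weighted $n$-node tree whose $(\lambda,\delta)$-HCDs with $0\le\delta<2$ all have $\lambda>(2-\delta)(n-1)/16$.*

*(b) There is a weighted $n$-node tree whose $(\lambda,\delta)$-HCDs all have $\lambda+\delta/2>\log n-1$.*

So for fixed $h\ge3$ and $\delta>2$, Theorem 4 is optimal up to a factor $O(\log\log n)$. It is optimal up to a constant when $(\log n)^\epsilon\le\delta\le\log n$ for a fixed $\epsilon>0$.

For the rest of Section 2, $G$ has no $K_h$ minor, and we may assume $h\ge4$. Both constructions recurse on the following sets.

**DEFINITION 6.** *A set $W\subseteq S$ is light in $S$ if $\mathrm{out}_S(W)\le\partial S/2$. For $W\subsetneq S$ let*
$$\ell_S(W)=\mathrm{out}_S(W)+\frac{\partial S}{\log n}\log\frac{|S|}{|S\setminus W|}.$$
*The set $S$ is $\sigma$-sturdy if $\mathrm{cut}_S(W)\ge\sigma\,\ell_S(W)$ for every light $W\subsetneq S$.*

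Note that $\ell_S(W)\le2\,\partial S$, and that $V$ and all singletons are $\sigma$-sturdy. If $S$ is $\sigma$-sturdy and $0<\sigma\le1/2$, then
$$\partial W\le\frac2\sigma\,\mathrm{cut}_S(W)\quad\text{for every light }W,\tag{2}$$
$$\partial W\ge\frac{\sigma\,\partial S}{\log n}\log\frac{|S|}{|S\setminus W|}\ge\frac{\sigma\,\partial S}{\log n}\cdot\frac{|W|}{|S|}\quad\text{for every }W\subsetneq S.\tag{3}$$
When $W$ is not light, (3) follows from $\partial W>\partial S/2$. By (2), $S$ is $(2/\sigma)$-cohesive and induces a connected subgraph.

**LEMMA 7.** *There is $a=2^{-O(h^2)}$ such that every $a$-sturdy set $S$ with $|S|\ge2$ has a chain $C_0\subsetneq C_1\subsetneq\dots\subsetneq C_k=S$, with $k\ge1$, in which $C_0$ is $a$-sturdy and each later $C_i$ is partitioned into $C_{i-1}$ and some $a$-sturdy sets. The chain can be chosen to satisfy whichever of the following we wish.*

*(i) Each step adds one set, and every $C_i$ is $\alpha$-cohesive, with $\alpha$ as in Theorem 3.*

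*(ii) No $C_i$ is $\lambda$-detachable and none of the partitions is $\delta$-linkable, with $\lambda,\delta$ as in Theorem 4.*

Apply the lemma to $V$, and then recursively to $C_0$ and to each added set. This proves the first half of Theorem 3 and all of Theorem 4. It remains to prove Lemma 7.

### 2.2 Partitioning into Sturdy Sets

A *measure* assigns nonnegative numbers to nodes and is extended to sets by summing. Given a measure $\nu$, call $U\subseteq P$ *balanced* if $\nu(P)/5\le\nu(U)\le4\nu(P)/5$. Call $P$ *solid* if $\mathrm{cut}_P(U)>\nu(P)$ for every balanced $U\subseteq P$.

**LEMMA 8.** *There is $\gamma=2^{O(h^2)}$, $\gamma\ge1$, such that every $R\subseteq V$ with $\nu(R)>0$ contains a solid set $P$ with $\nu(P)>0$ and $\mathrm{cut}_R(P)\le\gamma\,\nu(P)$.*

PROOF. Put $\gamma_1=1$ and $\gamma_{k+1}=(1+20\cdot12^{k+1})\gamma_k$. Let $\psi$ be a second measure with $\psi(R)\le\nu(R)$. Call $U\subseteq R$ *$k$-cheap* for $(R,\psi)$ if
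$$\nu(U)>0,\qquad \mathrm{cut}_R(U)\le\gamma_k\,\nu(U),\qquad\psi(U)\le12^k\nu(U).$$
We prove the following by induction on $k$: *$R$ contains either a $k$-cheap solid set, or $k$ disjoint, connected, pairwise adjacent sets that each contain a $k$-cheap set.* The lemma is the case $k=h$, $\psi=0$.

Some component of $G[R]$ has $\nu>0$ and $\psi\le\nu$, so we may assume that $R$ is connected. For $k=1$, take $R$ itself. In passing from $k$ to $k+1$ we may assume that $R$ is not solid.

*Choosing a root.* Take a balanced $U\subseteq R$ with $\mathrm{cut}_R(U)\le\nu(R)$. Then $\mathrm{cut}_R(U)+\psi(U)\le10\nu(U)$. By averaging, some component $Z$ of $G[U]$ is $(k+1)$-cheap. It also has $\mathrm{cut}_R(Z)\le\nu(R)$ and $\nu(Z)\le4\nu(R)/5$.

*Peeling.* Let $\phi=20\gamma_k$ and start with $Q=R$. Call $P\subseteq Q\setminus Z$ *removable* if $Q\setminus P$ is connected and $\mathrm{cut}_Q(P)<\phi\,\nu(P)$. While a removable set exists, delete an inclusion-minimal one from $Q$.

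At the end $Q\setminus Z$ is not removable, so $\nu(Q\setminus Z)\le\nu(R)/\phi$. The deleted sets therefore have total measure $m\ge\nu(R)/10$. An edge of $G[R]$ leaving a deleted set is counted in $\mathrm{cut}_Q$ when its first end is deleted. Hence the values $\mathrm{cut}_R(P)$ of the deleted sets sum to at most $2\phi m$. Their $\psi$-values sum to at most $10m$. So some deleted set $P$ has $\psi'(P)\le\nu(P)$, where
$$\psi'(v)=\tfrac1{12}\bigl(\psi(v)+\mathbf{cap}(\{v\},R\setminus P)/\phi\bigr).$$
Fix this $P$, and let $Q$ be the set from which it was deleted. Then $B=Q\setminus P$ is connected and contains $Z$. Every set that is $k$-cheap for $(P,\psi')$ is $(k+1)$-cheap for $(R,\psi)$. This includes $P$, so we may assume that $P$ is not solid.

*Subsets of $P$ have large cuts in $Q$.* We claim that
$$\mathrm{cut}_Q(U)\ge\phi\,\nu(U)/10\quad\text{for all }U\subseteq P.\tag{4}$$
Let $\hat U$ be the complement in $Q$ of the component of $G[Q\setminus U]$ that contains $B$. Then $U\subseteq\hat U\subseteq P$ and $\mathrm{cut}_Q(\hat U)\le\mathrm{cut}_Q(U)$. If $\hat U\ne P$, the minimality of $P$ gives $\mathrm{cut}_Q(U)\ge\phi\,\nu(U)$. If $\hat U=P$, then $\mathrm{cut}_Q(U)\ge\mathrm{cut}_Q(P)$. So it suffices to prove (4) for $U=P$.

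Some $v\in P$ has a neighbor in $B$. As $P$ is not solid, it has a balanced subset $U_0$ with $\mathrm{cut}_P(U_0)\le\nu(P)$. By complementing we may assume $v\notin U_0$. Then $v\notin\hat U_0$, so
$$\phi\,\nu(P)/5\le\mathrm{cut}_Q(U_0)\le\mathrm{cut}_Q(P)+\nu(P).$$
Since $\phi\ge20$, this proves (4).

*Induction.* Apply the statement for $k$ to $(P,\psi')$. If it gives a solid set, we are done. Otherwise it gives $k$ sets, each containing a set $U$ that is $k$-cheap for $(P,\psi')$. By (4),
$$\mathbf{cap}(U,B)=\mathrm{cut}_Q(U)-\mathrm{cut}_P(U)\ge\gamma_k\,\nu(U)>0.$$
So $B$ is adjacent to all $k$ sets and serves as the last one. ∎

Fix $a=1/(16000\gamma)$. From now on *sturdy* means $a$-sturdy and *strong* means $32a$-sturdy.

**LEMMA 9.** *Every $R\subsetneq V$ has a partition into strong sets of total volume at most $2\,\partial R$.*

To prove this we need to turn a solid set into a strong one.

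**LEMMA 10.** *Let $\emptyset\ne P\subsetneq V$, $0<\sigma\le1/2$ and $\theta\ge0$. Among the sets $W\subseteq P$ with $\mathrm{out}_P(W)\le\frac34\partial P$, choose one that minimizes*
$$\Phi_\theta(W)=\mathrm{cut}_P(W)-2\sigma\,\ell_P(W)+\theta\,|P\setminus W|.$$
*If $\partial W\le\partial P/2$, then $Y=P\setminus W$ is $\sigma$-sturdy, and $\mathrm{cut}_Y(U)\ge\theta|U|$ for every $U$ that is light in $Y$.*

PROOF. We have $\partial Y=\partial P-\mathrm{out}_P(W)+\mathrm{cut}_P(W)\le2\,\partial P$. If $U$ is light in $Y$, then
$$\mathrm{out}_P(W\cup U)\le\mathrm{out}_P(W)+\partial Y/2=(\partial P+\partial W)/2\le\tfrac34\partial P.$$
Hence $\Phi_\theta(W\cup U)\ge\Phi_\theta(W)$, which says that
$$\mathrm{cut}_Y(U)\ge\mathbf{cap}(U,W)+2\sigma\,\mathrm{out}_P(U)+\frac{2\sigma\,\partial P}{\log n}\log\frac{|Y|}{|Y\setminus U|}+\theta|U|.$$
The right side is at least $\sigma\,\ell_Y(U)+\theta|U|$. ∎

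PROOF OF LEMMA 9. We use induction on $|R|$, the empty set being trivial. Apply Lemma 8 with $\nu=\mathrm{out}_R/(100\gamma)$. It gives a solid set $P$ with $m=\mathrm{out}_R(P)>0$ and $\mathrm{cut}_R(P)\le m/100$. Thus $m\le\partial P\le1.01m$.

Choose $W$ as in Lemma 10, with $\sigma=32a=1/(500\gamma)$ and $\theta=0$. Since $\Phi_0(W)\le\Phi_0(\emptyset)=0$, we have $\mathrm{cut}_P(W)\le4\sigma\,\partial P<\nu(P)$. So $W$ is not balanced. As $\mathrm{out}_R(W)\le\frac34\partial P<4m/5$, it follows that $\mathrm{out}_R(W)<m/5$. Therefore $\partial W\le0.22m$, and $Y=P\setminus W$ is strong.

Now $\mathrm{out}_R(Y)\ge4m/5$ and $\mathrm{cut}_R(Y)\le m/50$. Take $Y$ together with the partition of $R\setminus Y$ given by induction. The volume is at most
$$\partial Y+2\,\partial(R\setminus Y)=2\,\partial R-\mathrm{out}_R(Y)+3\,\mathrm{cut}_R(Y)\le2\,\partial R.\qquad∎$$

### 2.3 Dendrograms

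Fix a sturdy set $S$ with $|S|\ge2$. Let $s>0$ be the larger of $\partial S$ and the weight of a minimum cut of $G[S]$. Inequality (3), with $\sigma=a$, remains true with $s$ in place of $\partial S$.

Our chains start from a part $X$ toward which the rest of $S$ expands. We call $X$ the *hub*. Put $\kappa=(a/(20h^2))^2$ and $b=a\kappa/3$.

**LEMMA 11 (Joret, Lochet and Seweryn [9, Theorem 1]).** *Let a simple $K_h$-minor-free graph have $m$ edges, maximum degree $\Delta$, and node weights in $[0,\frac12]$ that sum to 1. One can delete at most $(h-1)(\sqrt{(h-3)m\Delta}+\Delta)\le h^2\sqrt{m\Delta}$ edges so that every component has weight at most $\frac12$.*

**LEMMA 12.** *The set $S$ has a partition into at least two strong sets, of total volume at most $6s$, with a part $X$ such that $\partial X\ge bs$ and*
$$\mathrm{cut}_S(W)\ge b\,\partial W\quad\text{for all }W\subseteq S\setminus X.\tag{5}$$

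PROOF. Split $S$ along a minimum cut. The two sides have volume at most $3s$, and applying Lemma 9 to each gives the partition.

We claim that some part $X$ has $\partial Y\ge\kappa s$ whenever $X\subseteq Y\subsetneq S$. This is clear if $s$ is the weight of a minimum cut. Suppose then that $s=\partial S$ and that the claim fails. Each part $A$ lies in a set $Y_A\subsetneq S$ with $\partial Y_A\le\min\{\partial A,\kappa s\}$. Cut functions satisfy
$$\partial(Y\setminus Y')+\partial(Y'\setminus Y)\le\partial Y+\partial Y'.$$
So whenever two of these sets meet, one of them can give up the intersection without increasing its boundary. Repeat this until they are disjoint, and then split them into components. We obtain a partition of $S$ into connected pieces, each with boundary at most $\kappa s$, of total volume at most $6s$.

Contract each piece $Y$ to a node of weight $\mathrm{out}_S(Y)/s$. If two pieces have capacity $w$ between them, join them instead by $\lceil Nw/s\rceil$ paths of length two, with new middle nodes of weight zero. Since $h\ge4$, the resulting graph has no $K_h$ minor. For large $N$ it has at most $8N$ edges and maximum degree at most $2\kappa N$.

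Lemma 11 deletes at most $4h^2\sqrt\kappa\,N=aN/5$ edges. Some union of the remaining components has weight in $[\frac14,\frac12]$. Its pieces form a light set $W\subset S$ with $\mathrm{out}_S(W)\ge s/4$ and $\mathrm{cut}_S(W)\le as/5$. This contradicts sturdiness and proves the claim. In particular $\partial X\ge\kappa s\ge bs$.

Now let $\emptyset\ne W\subseteq S\setminus X$ and $c=\mathrm{cut}_S(W)$. By (2), either $\partial W\le2c/a$, or $\kappa s\le\partial(S\setminus W)\le2c/a$. In the second case $\partial W\le c+s\le3c/(a\kappa)$. Both cases give (5). ∎

An *assembly* is a set $C\subseteq S$ partitioned into sturdy *blocks*, one of which is $X$. Given $0<\beta\le1$ and $\theta\ge0$, a union $R$ of blocks has *demand*
$$d(R)=\beta\,\mathrm{vol}(R)+\theta|R|.$$
The assembly is *$q$-supplied* if $d(R)\le q\,\mathrm{cut}_C(R)$ for every union $R$ of non-hub blocks. By the max-flow min-cut theorem, this has a flow interpretation. Once the blocks of $G[C]$ are contracted, $X$ can send $d(A)/q$ units to all other blocks $A$ at the same time.

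Call a set $A$ *$\theta$-robust* if $\partial U\ge\theta|U|$ for all $U\subseteq A$.

**LEMMA 13.** *Let $C$ be a $q$-supplied assembly.*

*(i) Its blocks can be ordered, starting with $X$, so that every initial segment is $q$-supplied.*

*(ii) Suppose that $q\le6$ and all blocks are $\theta$-robust. If $W\subseteq C$ and $W\cap X$ is light in $X$, then*
$$\beta\,\partial W+\theta|W|\le(20/a)\,\mathrm{cut}_C(W).$$

PROOF. (i) Cancel the cycles of the flow and order the blocks topologically. A flow path to a block uses only earlier blocks.

(ii) For each block $A$, let $E_A=A\cap W$ if this set is light in $A$, and let $E_A=A\setminus W$ otherwise. Let $R$ be the union of the blocks of the second kind. Then $R$ avoids $X$, and $W\triangle R=\bigcup_AE_A$. By (2),
$$e:=\sum_A\partial E_A\le(2/a)\,\mathrm{cut}_C(W).$$
We have $\mathrm{cut}_C(R)\le\mathrm{cut}_C(W)+e$ and $\partial W\le\mathrm{vol}(R)+e$. Robustness gives $\theta|W|\le\theta|R|+e$. Hence
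$$\beta\,\partial W+\theta|W|\le d(R)+2e\le6\,\mathrm{cut}_C(W)+8e\le(20/a)\,\mathrm{cut}_C(W).\qquad∎$$

PROOF OF LEMMA 7(i). Partition $S\setminus X$ into sturdy blocks of minimum total volume. By Lemma 9, every union $R$ of these blocks has $\mathrm{vol}(R)\le2\,\partial R$. By (5), $S$ is then 1-supplied for $\beta=b/2$ and $\theta=0$.

Let the $C_i$ be the initial segments from Lemma 13(i). In any cut of $C_i$, one side meets $X$ in a set that is light in $X$. By Lemma 13(ii), $C_i$ is $\alpha$-cohesive with $\alpha=40/(ab)$. ∎

### 2.4 Growing an HCD

A cohesive set is still detachable if most of its nodes hang from the rest by a thin cut. To prevent this, we keep $\theta|C|$ large throughout the chain. Put
$$r^*=\frac{384\log n}{a^2b},\qquad J=1+\left\lfloor\frac{\log r^*}{\log(\delta/2)}\right\rfloor,\qquad\beta=\frac{a^2b}{100\cdot2^hJ\log n},\qquad\lambda=\frac{500}{a\beta}.$$
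This $\lambda$ satisfies the bound in Theorem 4. Also put
$$\omega_0=\frac{abs}{\log n},\qquad\omega=\beta s=\frac{a\,\omega_0}{100\cdot2^hJ}.$$
By (3) and (5),
$$\mathrm{cut}_S(W)\ge\omega_0\log\frac{|S|}{|S\setminus W|}\ge\omega_0\frac{|W|}{|S|}\quad\text{for all }W\subseteq S\setminus X.\tag{6}$$

A strong set may have too many nodes to be added whole. The next lemma supplies smaller versions of it.

**LEMMA 14.** *Let $P\ne V$ be strong and $0<t\le\partial P$. There are a set $\Theta\subseteq\{2^j:j\in\mathbb Z\}$ and, for each $\theta\in\Theta$, a nonempty sturdy $\theta$-robust set $Y_\theta\subseteq P$, such that*
$$\partial(P\setminus Y_\theta)\le t/8,\qquad\theta|Y_\theta|\le t/8,\qquad\sum_{\theta\in\Theta}\theta|Y_\theta|\ge at/8.$$

PROOF. Use Lemma 10 with $\sigma=a$. Every $W$ allowed there has $\mathrm{cut}_P(W)\ge4a\,\ell_P(W)$. This is immediate if $W$ is light. Otherwise $P\setminus W$ is light and $\mathrm{out}_P(P\setminus W)\ge\partial P/4$, so the cut is at least $8a\,\partial P$. It follows that
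$$\Phi_\theta(W)\ge a\,\partial W+\theta|P\setminus W|.\tag{7}$$

Let $f(\theta)$ be the minimum of $\Phi_\theta$, and let $Y_\theta$ be the complement in $P$ of a minimizer. The function $f$ is nondecreasing, and $\theta\le f(\theta)\le\theta|P|$. Let $\Theta$ consist of the powers of two with $f(\theta)\le at/8$, and let $\theta^*$ be the largest. The first two bounds follow from (7). Since $f(2\theta)\le f(\theta)+\theta|Y_\theta|$, telescoping gives
$$\sum_{\theta\in\Theta}\theta|Y_\theta|\ge f(2\theta^*)>at/8.$$
By Lemma 10, $Y_\theta$ is sturdy and its light subsets satisfy $\partial U\ge\theta|U|$. Its other subsets satisfy $\partial U>\partial Y_\theta/2\ge7t/16\ge\theta|U|$. ∎

We maintain an assembly $C$ and a *pool*, which is a partition of $S\setminus C$ into strong sets. With $\theta_C=\omega/|C|$, the invariants are:

- **(I1)** The volume of the blocks plus twice the volume of the pool is at most $12s$.
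- **(I2)** Every block is $\theta_C$-robust.
- **(I3)** $C$ is 1-supplied for $\beta$ and $\theta_C$.

**Algorithm 1: GROW**

```
Input:  a sturdy set S with |S| ≥ 2
Output: a chain as in Lemma 7(ii)
begin
    let C be the hub and the pool be the other parts   (Lemma 12)
    while |C| ≤ |S|/2 do
        add to C one block, or a star of blocks        (Lemma 15)
    end
    split S \ C into sturdy blocks of minimum volume
    add these blocks one at a time                     (Lemma 13(i))
end
```

**LEMMA 15.** *Suppose that (I1)–(I3) hold and $|C|\le|S|/2$. Then one or more blocks can be added to $C$, and the pool updated, so that (I1)–(I3) hold for the new set $C'$. The partition of $C'$ into $C$ and the new blocks is not $\delta$-linkable.*

PROOF. Let $L=\log(|S|/|C|)\ge1$.

*Sending spare flow to the pool.* In $G[S]$, contract each block and identify all of $S\setminus C$ to a sink, keeping parallel edges. Add an arc of capacity $d(A)$ from each non-hub block $A$ to the sink. These arcs have total capacity at most $13\omega$.

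By (I3), some flow from $X$ saturates all these arcs and uses no other edge at the sink. Augment it to a maximum flow. Augmenting paths never leave the sink, so the arcs stay saturated. By (6), the final value is at least $\omega_0L$. Let $g(v)$ be the flow that arrives along the edges from $C$ to the node $v\in S\setminus C$. Then $g(S\setminus C)\ge\omega_0L-13\omega$.

*Candidates.* The pool sets with $g(P)<2\beta\,\partial P$ receive at most $12\omega$ in total. Apply Lemma 14 to every other pool set $P$, with $t=g(P)$. Call each resulting $Y=Y_\theta$ a *candidate of rate $\theta$* and *value* $\theta|Y|$. The total value of all candidates is at least $\frac a8(\omega_0L-25\omega)$. Each candidate has $\partial Y\le\frac98\partial P$, and so
$$\beta\,\partial Y+\theta|Y|\le\tfrac9{16}t+\tfrac18t\le t-\partial(P\setminus Y)\le g(Y)\le\mathbf{cap}(Y,C).\tag{8}$$

Suppose we add candidates from distinct pool sets, each of rate at least $\theta_{C'}$. Then (I2) holds, since $\theta_{C'}<\theta_C$. By (8), the flow paths that end in the added arcs or in the new blocks establish (I3). In the pool, replace each used set $P$ by a partition of $W=P\setminus Y$ from Lemma 9. This changes the quantity in (I1) by at most
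$$\partial Y+4\,\partial W-2\,\partial P\le5\,\partial W-\partial P\le0.$$
So all three invariants hold, and it remains to choose the candidates.

*Case 1: some candidate has rate at least $\theta_C$.* Add it alone. A partition into two parts is never $\delta$-linkable.

*Case 2: all rates are below $\theta_C$.* Candidates of equal rate are disjoint, so those with rates below $\omega/|S|$ have total value at most $2\omega$. As $\omega\le a\omega_0/100$, the others have total value at least $a\omega_0L/16$. Their rates lie in $[\omega/|S|,\omega/|C|)$, which contains at most $2L$ powers of two. Fix a rate $\theta$ whose candidates have total value at least $a\omega_0/32$.

For these candidates put $r(Y)=\mathbf{cap}(Y,C)/(\theta|Y|)$. By (8), $r(Y)\ge1$. Their capacities to $C$ sum to at most $6s$, so those with $r(Y)>r^*$ have total value at most $6s/r^*=a\omega_0/64$. Sort the rest into $J$ classes according to the interval $[(\delta/2)^j,(\delta/2)^{j+1})$ that contains $r(Y)$.

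The candidates of rate $\theta$ are disjoint and connected. Their adjacency graph therefore has no $K_h$ minor, and so is $2^h$-colorable [14]. Choosing the best class and color gives a family $\mathcal F$ of pairwise non-adjacent candidates with
$$\theta\sum_{Y\in\mathcal F}|Y|\ge\frac{a\,\omega_0}{64\cdot2^hJ}\ge\omega,$$
and a number $\rho$ such that $\rho|Y|\le\mathbf{cap}(Y,C)\le\frac\delta2\rho|Y|$ for all $Y\in\mathcal F$. Add all of $\mathcal F$. The display shows that $\theta\ge\theta_{C'}$, as required.

Finally, let $R$ be a union of parts of this partition with $|R|\le|C'|/2$. If $R$ avoids $C$, the left side of (1) is zero. If $R$ contains $C$, it is at most
$$\delta\rho\,|R|\le\delta\rho\,|C'\setminus R|\le\delta\,\mathrm{cut}_{C'}(R).\qquad∎$$

PROOF OF LEMMA 7(ii). At the start $C=X$. Invariant (I1) follows from Lemma 12, (I2) follows from (3) and $\partial X\ge bs$, and (I3) is vacuous. By Lemma 15, the loop reaches an assembly $C^*$ with $|C^*|>|S|/2$.

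*Completing the chain.* From here on fix $\theta=\omega/|C^*|\le\omega_0/|S|$. Partition $S\setminus C^*$ into sturdy blocks of minimum total volume. This volume is at most that of the pool. The new blocks are $\theta$-robust by (3), applied to $S$ with $s$ in place of $\partial S$.

We check that $S$ is 5-supplied. Let $R$ be a union of non-hub blocks, and put $R_1=R\cap C^*$, $R_2=R\setminus C^*$ and $c=\mathrm{cut}_S(R)$. By (I3), $d(R_1)\le c$. By (6), $\theta|R_2|\le c$. By Lemma 9, inequality (5) and $2\beta\le b$,
$$\beta\,\mathrm{vol}(R_2)\le2\beta\,\partial R_2\le2\beta\,\partial R+2d(R_1)\le3c.$$
Thus $d(R)\le5c$.

Order all the blocks by Lemma 13(i). For each initial segment $D$, the assembly $C^*\cup D$ is 6-supplied, because its unions $R$ of non-hub blocks satisfy
$$d(R)\le d(R\cap C^*)+d(R\cap D)\le6\,\mathrm{cut}_{C^*\cup D}(R).$$
After repetitions are dropped, these sets extend the chain to $S$ one block at a time. None of these steps is $\delta$-linkable.

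*Detachability.* Every set $C$ of the chain is a 6-supplied assembly with $\theta$-robust blocks, for some $\theta\ge\omega/|C|$. It also has $\partial C\le12s$. Let $\emptyset\ne U\subset C$ with $|U|\le|C|/2$, and put $c=\mathrm{cut}_C(U)$.

If $U\cap X$ is light in $X$, Lemma 13(ii) gives $\partial U\le20c/(a\beta)$. Otherwise that lemma applies to $C\setminus U$ and gives
$$\beta s/2\le\theta\,|C\setminus U|\le20c/a.$$
Then $\partial U\le c+12s\le481c/(a\beta)$. As $\partial U>0$, both cases give $\partial U<\lambda c$. ∎

This completes the proof of Lemma 7, and hence of both upper bounds.

## 3. EXAMPLES

### 3.1 Networks with a Clique Minor

PROOF OF THE CONVERSE IN THEOREM 3. Let $h\ge2$. Since the graph is connected, we may assume that the $h$ branch sets of the minor partition $V$. Give weight $h$ to every edge inside a branch set. Spread a total weight of 1 over the edges between each pair of branch sets. Every nonempty subset of a branch set then has boundary at least $h-1$.

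In any dendrogram, take a minimal community that meets two branch sets. Its children lie inside two different branch sets. They have capacity at most 1 between them, and each has boundary at least $h-1$. So $\alpha\ge h-1$. ∎

### 3.2 Weighted Trees

PROOF OF THEOREM 5. Every community of an HCD is connected, since otherwise its smallest component would witness detachability. Both trees below have a central node $v$. Let $S$ be the parent of $\{v\}$ in a $(\lambda,\delta)$-HCD. Every other child of $S$ lies within one component of $G-v$.

(a) Take $k$ paths $v\,x_i\,y_i$, called legs, with weight 1 on $vx_i$ and weight $k$ on $x_iy_i$. Here $n=2k+1$, and we may assume $\lambda\le k$.

If $S$ contained $x_i$ but not $y_i$, then $\{x_i\}$ would witness detachability. So $S$ consists of $j\ge1$ whole legs. Testing $U=\{v\}$ gives $\lambda>k/j$.

Let $R$ consist of $v$ and $\lfloor(j-1)/2\rfloor$ of these legs. It is a union of children, and $|R|\le|S|/2$. The left side of (1) is at least $j-2$, while $\mathrm{cut}_S(R)\le(j+2)/2$. Hence $(2-\delta)(j+2)\le8$, and
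$$\lambda>\frac kj>\frac{(2-\delta)k}8=\frac{(2-\delta)(n-1)}{16}.$$

(b) For $j=1,\dots,k$, let $B_j$ be a star on $2^j$ nodes with edges of weight $k$. Join its center to $v$ by an edge of weight 1. Here $n=2^{k+1}-1$, and again we may assume $\lambda\le k$.

Some star $B$ contains more than half of $S$. Indeed, if $S$ meets $B_j$ without containing it, then $U=S\cap B_j$ has $\mathrm{cut}_S(U)=1$ and $\partial U>k$, which forces $|U|>|S|/2$. If $S$ contains every star that it meets, we take the largest one.

The set $R=S\setminus B$ is a union of children, with $|R|\le|S|/2$ and $\mathrm{cut}_S(R)=1$. Suppose $S$ meets $p$ stars. Then $\partial R\ge k-p+1$, so $\lambda>k-p+1$. The left side of (1) is at least $2(p-1)$, so $\delta\ge2(p-1)$. Therefore $\lambda+\delta/2>k>\log n-1$. ∎

## 4. CONCLUSION

A class of connected graphs has dendrograms with bounded cohesion parameter under all positive weightings exactly when it excludes a minor. Under the node-counting definition of [10], the worst-case $\lambda$ for $K_h$-minor-free networks, with $h\ge3$ fixed, is at least linear for fixed $\delta<2$ and nearly logarithmic for fixed $\delta>2$.

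Several questions remain open. We do not know whether the factor $\log\log n$ is needed for constant $\delta$. It enters only through the $J$ classes in Lemma 15. We have not settled the case $\delta=2$, and the best constant in Theorem 3 lies between linear in $h$ and $2^{O(h^2)}$. Our constructions optimize over all subsets, so it also remains to find them in polynomial time.
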